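\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathsf m}
\newcommand{\uu}{\mathsf u}

\title{\textbf{The Price of Second-Moment Memory in Adam}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Squared gradients stored in Adam's denominator can slow it at a prescribed
stepsize.  We determine how much of this cost survives tuning.  For every
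symmetric finite-variance noise law and fixed \(\beta_1^2<\beta_2\) with
\(\beta_2\ge1/2\), we find the iteration complexity of Adam up to constants
under a Polyak--\L{}ojasiewicz condition.  The lower bound holds for all
deterministic stepsize and offset schedules.  If the noise is nonzero with
probability \(q\), reaching objective gap \(r^2\) takes \(r^{-2\alpha+o(1)}\)
steps, where \(\alpha=\min\{1,2\log(1-q)/\log\beta_2\}\).  On smooth nonconvex
objectives, the best constant stepsize gives average stationarity
\(T^{-1/(2+2\alpha)+o(1)}\).  The convergence exponent therefore varies
continuously with \(\beta_2\).  Multiplying the memory by an integer \(k\) can
raise the complexity to the \(k\)-th power, and never does worse.  For additive
noise with \(q<1\), signSGD and every finite-window truncation of RMSProp need
only polylogarithmically many steps.
\end{abstract}

\section{Introduction}

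Adam normalizes its updates with an exponential average of squared gradients
\cite{kingma2015adam}.  This average has memory length
\(M_2=(1-\beta_2)^{-1}\).  Kim \cite{kim2026memory} showed that outliers stored
in it can make Adam slower than signSGD, even with finite variance.  That
comparison caps the stepsize, and it separates the exponents of the two methods
by letting \(M_2\) grow with the horizon.  A small update, however, can be
compensated by a large stepsize.  We ask what a fixed memory costs once the
stepsize and the denominator offset have been tuned.

We answer this question for symmetric noise.  Some such condition is needed,
since Adam with fixed \(\beta_2\) can miss the minimizer under asymmetric noise
\cite{reddi2018convergence,dereich2025symmetry}.  Let \(S^2\) be the stationary
second-moment state when Adam is fed pure noise.  The answer is expressed
through one function, the \emph{memory profile}
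\[
 \Phi(\mu)=\E\frac{\mu}{\mu+S}.
\]

Our first result is that the mean update at gradient \(\mu\) has order
\(\Phi(\mu)\).  Our second result turns this into matching optimization bounds.
Under a Polyak--\L{}ojasiewicz (PL) condition, Adam needs
\(\Theta(\Phi(r)^{-2})\) steps to reach objective gap \(r^2\).  The lower bound
uses one fixed convex function and covers every deterministic schedule.  On
smooth nonconvex objectives, the average stationarity at the best constant
stepsize has the order of the solution of \(r\Phi(r)=T^{-1/2}\).

Our third result computes the dependence on memory.  If the noise is nonzero
with probability \(q\), then \(\Phi(r)=r^{\alpha+o(1)}\), with
\[
 \alpha=\min\left\{1,\frac{2\log(1-q)}{\log\beta_2}\right\}.
\]
For small \(q\) and large \(M_2\), the complexity is thus about
\(r^{-4qM_2}\) until it reaches the usual stochastic order \(r^{-2}\).  With one
outlier per thousand steps, the choices \(\beta_2=0.95,\ 0.99,\ 0.999\) give
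orders of approximately \(r^{-0.08},\ r^{-0.40},\ r^{-2}\).  Doubling the memory
can square the complexity, and no symmetric finite-variance law makes it cost
more.  For additive noise with \(q<1\), cutting the average off at any finite
age makes the complexity polylogarithmic.  In that setting the polynomial cost
comes entirely from the infinite tail of the exponential weights.

Throughout, \(\beta_1\), \(\beta_2\), and the dimension are fixed, and constants
depend on them.  Schedules may depend on the horizon and the noise law, but not
on observed gradients.

\paragraph{Related work.}
The closest work is \cite{kim2026memory}, which develops the corridor mechanism
of Yu et al.\ \cite{yu2026open}.  We borrow its conditioning on the age of the
last outlier, its use of a reference process, and its comparison with signSGD
\cite{bernstein2018signsgd}.  Its sum over ages converges because the outlier
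probability is \(1-\beta_2\).  The new exponents arise below the probability
\(1-\sqrt{\beta_2}\), where that sum diverges.  Kar \cite{kar2026rare} shows that
the ratio of recurrence time to memory also governs a fixed-point bias for rare
tokens.

Earlier sharp bounds for Adam take the worst case over a moment class.  Wang et
al.\ treat finite variance \cite{wang2023closing}.  Jin et al.\ find the
finite-\(p\) rates for \(\beta_2=1-1/T\) and constant stepsizes
\cite{jin2026heavy}.  Kim and Fan give a lower bound for all predictable scalar
parameters, on instances whose dimension grows with the horizon
\cite{kim2026epsilon}.  Our bounds match separately for each noise law and each
fixed \(\beta_2\), which is what makes the dependence on memory visible.

The mean update at a frozen iterate is the Adam vector field of Dereich and
Jentzen \cite{dereich2024rates}.  The use of odd monotone maps under symmetric
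noise goes back to Polyak and Tsypkin \cite{polyak1979adaptive}.  Stagewise step
decay is standard; see \cite{davis2019geometric}.  The logarithmic small-ball
asymptotics of \(S\) are due to Aurzada \cite{aurzada2007small}.

\section{Mean update under second-moment memory}

\subsection{Adam and symmetric oracles}

Starting from \(x_1\in\R^d\) and \(m_0=v_0=0\), Adam computes, coordinatewise,
\begin{equation}
\begin{gathered}
 m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
 v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
 u_t=\frac{m_t}{\sqrt{v_t}+\eps_t},\qquad
 x_{t+1}=x_t-\eta_tu_t,
\end{gathered}
\end{equation}
with \(0/0=0\).  A \emph{schedule} is a deterministic sequence of pairs
\(\eta_t,\eps_t\ge0\).  This includes bias correction
(Appendix~\ref{app:bias}).  Fix \(1/2\le\beta_2<1\) and
\(0\le\beta_1<\sqrt{\beta_2}\), and put
\[
 \rho=1-\beta_2,\qquad
 \theta=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
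 U=\frac1{(1-\theta)\sqrt\rho}.
\]

Let \(\nu\) be a symmetric law on \(\R\) such that \(\xi\sim\nu\) satisfies
\begin{equation}
 \E\xi^2\le1,\qquad \E\abs\xi\ge b>0.
 \label{eq:noise}
\end{equation}
After scaling, this covers every nonzero symmetric law of finite variance.
Cauchy--Schwarz gives \(\Prb(\abs\xi\ge b/2)\ge b^2/4\).  Write
\(q=\Prb(\xi\ne0)\).

Let \(f\) be differentiable and bounded below, set \(F=f-\inf f\), and let
\(g_t=G(x_t,\omega_t)\) with i.i.d.\ samples \(\omega_t\).  Fix \(L\ge1\).  The
problem is \emph{admissible} if \(F(x_1)\le1\), each coordinate of
\(G(x,\omega)-\nabla f(x)\) is symmetric for every \(x\), and
\begin{equation}
 \norm{G(x,\omega)-G(y,\omega)}\le L\norm{x-y},\qquad
 \norm{G(x,\omega)-\xi(\omega)}\le L\norm{\nabla f(x)},
 \label{eq:oracle}
\end{equation}
where every coordinate of \(\xi(\omega)\) has law \(\nu\).  The coordinates may
be dependent.  Thus \(\nu\) is the noise law at stationary points.  These
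conditions make \(f\) an \(L\)-smooth function, so
\(\norm{\nabla f}^2\le2LF\).  We write \(h_t=\nabla f(x_t)\),
\(\xi_t=\xi(\omega_t)\), and \(\F_t=\sigma(\omega_1,\ldots,\omega_t)\).

The \emph{additive} oracle \(G=\nabla f+\xi\) meets the oracle conditions for
any \(L\)-smooth \(f\).  So does the least-squares oracle
\(G=w(w^\top(x-x_*)-e)\), with features \(w\) uniform on \(\{\pm1\}^d\), an
independent label error \(e\) satisfying \eqref{eq:noise}, and \(L=d\).  Here
\(e\) need not be symmetric, and \(q\) is the fraction of corrupted labels.

Unless stated otherwise, positive constants \(c,C\) and the constants in
\(\asymp\) depend only on \(\beta_1,\beta_2,b\) and the fixed parameters of the
problem class.  They are uniform over laws satisfying \eqref{eq:noise}.

\subsection{Scale calculation}

For i.i.d.\ variables \(\xi_0,\xi_1,\ldots\sim\nu\), \(\mu>0\), and
\(1\le K\le\infty\), define
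\[
 S_K^2=\rho\sum_{k<K}\beta_2^k\xi_k^2,\qquad
 \Phi_K(\mu)=\E\frac\mu{\mu+S_K},\qquad \Phi_K(0)=0.
\]
Set \(S=S_\infty\), \(\Phi=\Phi_\infty\), and \(\Psi(\mu)=\mu\Phi(\mu)\).

For intuition, let \(\xi\) take values in \(\{0,\pm1\}\).  The last outlier has
age \(k\) with probability \(q(1-q)^k\), so
\[
 \Phi(\mu)\asymp\sum_{k\ge0}q(1-q)^k\frac{\mu}{\mu+\beta_2^{k/2}}.
\]
If \(1-q<\sqrt{\beta_2}\), the sum has order \(\mu\).  If
\(1-q>\sqrt{\beta_2}\), it is dominated by quiet stretches long enough for the
stored outlier to decay to the level \(\mu\).  In either case the updates
fluctuate at constant order.  Over \(n\) steps, a drift \(n\eta\Phi(\mu)\)
competes with a fluctuation \(\sqrt n\,\eta\).  The stepsize cancels, which
suggests
\begin{equation}
 \boxed{\textnormal{steps needed at gradient scale }\mu\ \asymp\ \Phi(\mu)^{-2}.}
 \label{eq:heuristic}
\end{equation}

To state the drift bound, index a scalar gradient history
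\(z=(z_0,z_1,\ldots)\) by age, and set
\[
 N(z)=\Bigl(\rho\sum_k\beta_2^kz_k^2\Bigr)^{1/2},\qquad
 \mm(z)=(1-\beta_1)\sum_k\beta_1^kz_k,\qquad
 \uu(z;\eps)=\frac{\mm(z)}{N(z)+\eps}.
\]
Abbreviate \(\uu(z)=\uu(z;0)\).  The function \(N\) is a norm, and
\begin{equation}
 \beta_1^k\abs{z_k}\le\rho^{-1/2}\theta^kN(z),\qquad
 \abs{\mm(z)}\le UN(z).
 \label{eq:age}
\end{equation}
The identity
\((N(z')+\eps)(\uu(z;\eps)-\uu(z';\eps))=\mm(z-z')+\uu(z;\eps)(N(z')-N(z))\)
then gives
\begin{equation}
 \abs{\uu(z;\eps)-\uu(z';\eps)}
 \le2U\min\left\{1,\frac{N(z-z')}{N(z')+\eps}\right\}.
 \label{eq:lipschitz}
\end{equation}

\begin{theorem}[Two-sided mean update bound]
\label{thm:drift}
Let \(\nu\) be any symmetric law of finite variance, not necessarily satisfying
\eqref{eq:noise}.  Let \(\mu>0\), \(2\le K\le\infty\), and
\(z_k=\mu+\xi_k\one_{\{k<K\}}\).  Then
\begin{equation}
 \frac{1-\beta_1}{21}\,\Phi_K(\mu)\le\E\uu(z)\le4U\Phi_K(\mu),
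 \qquad
 \E\frac{\mu}{N(z)}\le\frac6{\sqrt\rho}\,\Phi_K(\mu).
 \label{eq:drift}
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:drift}}

\begin{proof}
The pure-noise history has norm \(S_K\) and mean update zero.  It lies at
distance \(\mu\) from \(z\).  The upper bound on \(\E\uu(z)\) follows from
\eqref{eq:lipschitz} and \(\min\{1,\mu/S_K\}\le2\mu/(\mu+S_K)\).

For the lower bound, fix all entries of \(z\) except \(z_k\).  The ratio
\(z_k/N(z)\) is odd and nondecreasing in \(z_k\).  Its average over the sign of
\(\xi_k\) is therefore nonnegative, and it suffices to bound the term \(k=0\).
Put \(Q^2=N(z)^2-\rho z_0^2\) and \(\phi(y)=y/\sqrt{Q^2+\rho y^2}\).  On the
event \(\xi_1\ge\abs{\xi_0}\), we have \(\rho(\mu+\abs{\xi_0})^2\le2Q^2\).  On
this event, the average over the sign of \(\xi_0\) is
\[
 \frac{\phi(\abs{\xi_0}+\mu)-\phi(\abs{\xi_0}-\mu)}2
 \ge\frac{\mu Q^2}{(Q^2+\rho(\mu+\abs{\xi_0})^2)^{3/2}}
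 \ge\frac{\mu}{3^{3/2}Q}
 \ge\frac{3^{-3/2}\mu}{\mu+S_K}.
\]
Exchanging \(\xi_0\) and \(\xi_1\) preserves their joint law, and \(S_K\) is
smaller when the larger magnitude is the older one.  Together with the symmetry
of \(\xi_1\), this gives
\[
 \E\left[\frac{\mu}{\mu+S_K}\one_{\{\xi_1\ge\abs{\xi_0}\}}\right]
 \ge\frac12\E\left[\frac{\mu}{\mu+S_K}\one_{\{\abs{\xi_1}\ge\abs{\xi_0}\}}\right]
 \ge\frac14\Phi_K(\mu).
\]
Since \(4\cdot3^{3/2}<21\), the lower bound follows.

For the last inequality, condition on all magnitudes \(\abs{\xi_k}\).  If
\(S_K\ge2\mu\), then \(N(z)\ge S_K-\mu\ge(\mu+S_K)/3\).  Otherwise, let \(J\) be
the first age with \(z_J\ge\mu\).  Conditionally, \(\Prb(J\ge k)\le2^{-k}\), and
\(\mu/N(z)\le\rho^{-1/2}2^{J/2}\).  The conditional mean of \(\mu/N(z)\) is then
at most
\[
 \rho^{-1/2}\sum_{k\ge0}2^{-k-1}2^{k/2}
 \le\frac2{\sqrt\rho}\le\frac6{\sqrt\rho}\,\frac\mu{\mu+S_K}.
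 \qedhere
\]
\end{proof}

\subsection{Regularity of the profile}

\begin{lemma}[Profile bounds]
\label{lem:profile}
Under \eqref{eq:noise}, the following hold.
\begin{enumerate}
\item[(i)] \(\Phi_K(\mu)\) is nondecreasing, \(\Phi_K(\mu)/\mu\) is
nonincreasing, and \(\Phi(\mu)\ge\mu/2\) for \(\mu\le1\).  The function \(\Psi\)
is convex, strictly increasing, and \(1\)-Lipschitz.
\item[(ii)] \(\E[\mu/(\mu+\beta_2^{K/2}+S_K)]\le\Phi(\mu)\le\Phi_K(\mu)\).  In
particular, \(\Phi_K(\mu)\le2\Phi(\mu)\) if \(\mu\ge\beta_2^{K/2}\).
\item[(iii)] There is \(\kappa=\kappa(\beta_2,b)>0\) such that
\(\Phi(\tau\mu)\le C\tau^\kappa\Phi(\mu)\) for \(\tau,\mu\in(0,1]\).  In
particular, \(\Phi(\mu)\le C\mu^\kappa\) for all \(\mu>0\).
\end{enumerate}
\end{lemma}

\begin{proof}
The bound \(\Phi(\mu)\ge\mu/2\) follows from Jensen's inequality and
\(\E S\le1\).  The other claims in (i) hold for each fixed value of \(S_K\).
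For (ii), use \(S_K\le S\le S_K+\beta_2^{K/2}S'\), where \(S'\) is a copy of
\(S\) independent of \(S_K\), and apply Jensen's inequality in \(S'\).

For (iii), let \(H(y)=\Prb(S\le y)\).  Fubini's theorem and the decomposition
\(S^2=\rho\xi_0^2+\beta_2S'^2\) give
\begin{equation}
 \Phi(\mu)=\int_0^\infty\frac{\mu H(y)}{(\mu+y)^2}\,dy,\qquad
 H(\sqrt{\beta_2}\,y)\le\Prb(\abs\xi\le y/\sqrt\rho)\,H(y).
 \label{eq:small-ball}
\end{equation}
Choose \(\kappa\in(0,1/2]\) with \(\beta_2^{\kappa/2}\ge1-b^2/4\), and let
\(y_0=b\sqrt\rho/4\).  Iterating the inequality gives
\(H(\tau y)\le C\tau^\kappa H(y)\) for \(y\le y_0\).  The case \(y=y_0\) also
shows that \(H(y)\le Cy^\kappa\) for all \(y>0\).  Hence
\[
 \Phi(\tau\mu)=\int_0^\infty\frac{\mu H(\tau y)}{(\mu+y)^2}\,dy
 \le C\tau^\kappa\left(\Phi(\mu)+\mu\int_{y_0}^\infty y^{\kappa-2}\,dy\right)
 \le C\tau^\kappa\Phi(\mu).
 \qedhere
\]
\end{proof}

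\section{From the mean update to complexity}

\subsection{Objective class and hard instance}

For \(\lambda\in(0,1]\), consider the truncated PL condition
\begin{equation}
 \norm{\nabla f(x)}^2\ge\lambda\min\{F(x),1\}\qquad\text{for all }x.
 \label{eq:pl}
\end{equation}
Every strongly convex function satisfies it for some \(\lambda\).  All our lower
bounds use the additive oracle and the Huber function
\begin{equation}
 f_a(x)=
 \begin{cases}
  x^2/2,&\abs x\le a,\\
  a\abs x-a^2/2,&\abs x>a,
 \end{cases}
 \qquad 0<a\le1.
\end{equation}
This function is convex and \(1\)-smooth, has
\(\abs{f_a'(x)}=\min\{\abs x,a\}\), and satisfies \eqref{eq:pl} with
\(\lambda=a^2\).  It embeds in \(\R^d\) as a function of the first coordinate.

\subsection{Matching bounds}

The first theorem confirms \eqref{eq:heuristic}.

\begin{theorem}[Iteration complexity of tuned Adam]
\label{thm:complexity}
Let \(\nu\) be symmetric and satisfy \eqref{eq:noise}.
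\begin{enumerate}
\item[(a)] For all \(r,\delta\in(0,1)\), there is a schedule with zero offsets
and length \(T\le C\delta^{-5}\Phi(r)^{-2}\) such that, on every admissible
problem satisfying \eqref{eq:pl},
\[
 \Prb(F(x_{T+1})\le r^2)\ge1-\delta.
\]
\item[(b)] There are \(a_0,c>0\), depending only on \(\beta_1,\beta_2,b\), with
the following property.  Let \(a\le a_0\), \(0<r\le ca\), and
\(T\le c\Phi(r)^{-2}\).  For every schedule, Adam on \(f_a\) from \(x_1=1\)
satisfies
\[
 \Prb(f_a(x_{T+1})>r^2)\ge c.
\]
\end{enumerate}
\end{theorem}

Fix \(d,L\) and sufficiently small \(\lambda,\delta>0\).  Let \(T_{\beta_2}(r)\)
be the shortest length of a schedule, with arbitrary offsets, that gives the
guarantee in (a).  For all small \(r\), the theorem says that
\begin{equation}
 T_{\beta_2}(r)\asymp\Phi(r)^{-2}.
 \label{eq:complexity}
\end{equation}
The momentum parameter affects only the constants.

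The second theorem drops \eqref{eq:pl}.  Define the \emph{effective step}
\(\gamma_t=\eta_t/(1+\eps_t)\).  Call a schedule \(\Lambda\)-\emph{regular} if
\(\gamma_t\ge\Lambda^{-1}\max_{j\le T}\gamma_j\) for \(T/4\le t\le3T/4\).  Any
constant stepsize and offset form a \(1\)-regular schedule.

\begin{theorem}[Average stationarity of tuned Adam]
\label{thm:stationarity}
Let \(\nu\) be symmetric and satisfy \eqref{eq:noise}, and define \(r_T\) by
\(r_T\Phi(r_T)=T^{-1/2}\).  For all sufficiently large \(T\), the following
hold.
\begin{enumerate}
\item[(a)] With \(\eta_t=T^{-1/2}\) and \(\eps_t=0\), every admissible problem
has \(\frac1T\sum_{t=1}^T\E\norm{h_t}\le Cr_T\).
\item[(b)] For every \(\Lambda\)-regular schedule, there is an admissible convex
problem in one dimension with \(\frac1T\sum_{t=1}^T\E\abs{h_t}\ge c_\Lambda r_T\).
\end{enumerate}
\end{theorem}

\subsection{Spreading bound}

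We compare Adam on \(f_a\) with a reference process that loses its signal at a
deterministic time \(s\).  It receives \(\widetilde g_j=g_j\) for \(j<s\) and
\(\widetilde g_j=\xi_j\) for \(j\ge s\).  Denote its second moment and direction
by \(\widetilde v_j\) and \(\widetilde u_j\), and set
\[
 Z_k=\sum_{j=s}^{k-1}\eta_j\widetilde u_j,\qquad
 V_{s,j}=\rho\sum_{k=s}^j\beta_2^{j-k}\xi_k^2,\qquad
 \chi_j(\mu)=\mu+\frac{\mu}{\mu+\sqrt{V_{s,j}}}.
\]
Let \(\mathcal G\) be generated by \(\F_{s-1}\) and the magnitudes
\(\abs{\xi_j}\), \(j\ge s\).  We may write \(\xi_j=\sigma_j\abs{\xi_j}\) for
\(j\ge s\), with i.i.d.\ uniform signs \(\sigma_j\) independent of
\(\mathcal G\).  Every \(\widetilde v_j\) is \(\mathcal G\)-measurable, so
\(Z_k\) is conditionally an affine function of these signs.  Since
\(\abs{f_a'}\le1\), each of \(\widetilde g_j^2\), \(\widetilde v_j\), and
\(v_j\) has mean at most two.

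\begin{lemma}[Reference process]
\label{lem:reference}
Let \(t>s\) and \(w^2=\sum_{j=s}^{t-1}\gamma_j^2\).  Then
\begin{equation}
 \E\max_{s\le k\le t}\abs{Z_k}\le Cw.
 \label{eq:maximal}
\end{equation}
On any sample path, if \(\abs{f_a'(x_k)}\le\mu\) for \(s\le k\le j\), then
\begin{equation}
 \eta_j\abs{u_j-\widetilde u_j}\le8U\gamma_j\chi_j(\mu).
 \label{eq:coupling}
\end{equation}
\end{lemma}

\begin{proof}
We use \(\eta_j\le2\gamma_j\) when \(\eps_j\le1\), and
\(\eta_j/\eps_j\le2\gamma_j\) otherwise.  The two histories at time \(j\) are
within distance \(\mu\), and \(\widetilde v_j\ge V_{s,j}\).  Thus
\eqref{eq:lipschitz} gives \eqref{eq:coupling}.

Next, expand \(\eta_j\widetilde u_j=\sum_{k<j}X_{j,k}\) by age.  By
\eqref{eq:age},
\[
 X_{j,k}=\frac{\eta_j(1-\beta_1)\beta_1^k\widetilde g_{j-k}}
 {\sqrt{\widetilde v_j}+\eps_j},\qquad
 \abs{X_{j,k}}\le2\gamma_j\theta^k(\rho^{-1/2}+\abs{\widetilde g_{j-k}}).
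\]
The terms with \(j-k<s\) have total expected magnitude at most
\(C\sum_{j=s}^{t-1}\gamma_j\theta^{j-s}\le Cw\).  For each fixed \(k\), the terms
with \(j-k\ge s\) are independent and centered given \(\mathcal G\).  By Doob's
inequality, the largest magnitude of their partial sums has mean at most
\(Cw\theta^k\).  Summing over \(k\) proves \eqref{eq:maximal}.
\end{proof}

The next lemma shows that fewer than a constant multiple of \(\Phi(r)^{-2}\)
steps cannot remove a fluctuation of size \(r\).

\begin{lemma}[Spreading bound]
\label{lem:spreading}
There are \(a_0,c_0\in(0,1)\), depending only on \(\beta_1,\beta_2,b\), with the
following property.  Run Adam on \(f_a\), \(a\le a_0\), from any point and with
any schedule.  If \(0<r\le1\), \(n<t\), and
\[
 \sum_{j=t-n}^{t-1}\gamma_j^2\ge r^2,\qquad n\Phi(r)^2\le c_0,
\]
then \(\Prb(\abs{x_t}\ge c_0r)\ge c_0\).
\end{lemma}

\begin{proof}
We choose \(a_0,c_0\) last; no other constant depends on them.  Let \(s\) be the
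largest index with \(w^2=\sum_{j=s}^{t-1}\gamma_j^2\ge r^2\).  By
Cauchy--Schwarz,
\begin{equation}
 \sum_{j=s+1}^{t-1}\gamma_j\le\sqrt n\,r.
 \label{eq:tail-steps}
\end{equation}
Start the reference process at \(s\), and condition on an outlier at that time:
\(A=\{\abs{\xi_s}\ge b/2\}\).  Then \(A\in\mathcal G\) and \(\Prb(A)\ge b^2/4\).
Write \(\Prb_A,\E_A\) for probability and expectation given \(A\).

\emph{Fluctuation of the reference process.}
Let \(y=x_s-Z_t\).  Collecting the terms \(X_{j,k}\) by sign gives
\(y=y_0-\sum_{j=s}^{t-1}\ell_j\sigma_j\), with \(y_0,\ell_j\) measurable with
respect to \(\mathcal G\).  Every age contributes nonnegatively to \(\ell_j\).
Keeping only age zero,
\[
 \ell_j\ge(1-\beta_1)\gamma_j\zeta_j,\qquad
 \zeta_j=\frac{\abs{\xi_j}}{1+\sqrt{\widetilde v_j}}\le\rho^{-1/2}.
\]
Cauchy--Schwarz gives
\(\E_A\zeta_j^2\ge(\E_A\abs{\xi_j})^2/\E_A(1+\sqrt{\widetilde v_j})^2\ge c\).
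Thus \(\sum_j\gamma_j^2\zeta_j^2\) is at most \(w^2/\rho\) and has conditional
mean at least \(cw^2\).  It exceeds \(cw^2/2\) with \(\Prb_A\)-probability at
least \(c\rho/2\).

Given \(\mathcal G\), the sum \(\sum_j\ell_j\sigma_j\) is symmetric and has
fourth moment at most \(3(\sum_j\ell_j^2)^2\).  The Paley--Zygmund inequality
and symmetry give \(\Prb(y^2\ge\frac14\sum_j\ell_j^2\mid\mathcal G)\ge3/32\).
Hence there are constants \(c_1,p_1>0\) with
\begin{equation}
 \Prb_A(\abs y\ge c_1w)\ge p_1.
 \label{eq:anti}
\end{equation}

\emph{Size of the restoring drift.}
Let \(Y=r^{-1}\sum_{j=s+1}^{t-1}\gamma_j\chi_j(r)\).  On \(A\), the stored
outlier gives
\[
 \sqrt{V_{s,j}}\ge c\left(\beta_2^{(j-s)/2}+\sqrt{V_{s+1,j}}\right).
\]
The variable \(\sqrt{V_{s+1,j}}\) is independent of \(A\) and has the law of
\(S_{j-s}\).  Lemma~\ref{lem:profile}(i)--(ii) therefore gives
\(\E_A\chi_j(r)\le C\Phi(r)\) for every \(j>s\).  By \eqref{eq:tail-steps},
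\(\E_AY\le C\sqrt n\,\Phi(r)\le C\sqrt{c_0}\).  Combine this with
\eqref{eq:maximal}, \eqref{eq:anti}, and Markov's inequality.  For a large
constant \(C_1\), the event
\begin{equation}
 \abs y\ge c_1w,\qquad
 \max_{s\le k\le t}\abs{Z_k}\le C_1w,\qquad
 Y\le C_1\sqrt{c_0}
 \label{eq:good}
\end{equation}
has \(\Prb_A\)-probability at least \(p_1/2\).

\emph{Return to the actual process.}
Work on the intersection of \(A\) and \eqref{eq:good}.  Put
\(R=\max_{s\le k\le t}\abs{x_k}\) and
\(e=\sum_{j=s}^{t-1}\eta_j\abs{u_j-\widetilde u_j}\).  Apply \eqref{eq:coupling}
with \(\mu=a\) at time \(s\), where \(\chi_s(a)\le Ca\).  At later times, apply
it with \(\mu=r+R\), where \(\chi_j(r+R)\le(1+R/r)\chi_j(r)\).  We obtain
\[
 e\le Caw+C(r+R)Y,\qquad
 R\le\abs y+2\max_{s\le k\le t}\abs{Z_k}+e.
\]
Since \(r\le w\le\abs y/c_1\), these imply
\(e\le C(a_0+\sqrt{c_0})(\abs y+e)\).  For small \(a_0,c_0\), it follows that
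\(e\le\abs y/2\), and so \(\abs{x_t}\ge\abs y-e\ge c_1r/2\).  This happens with
probability at least \(p_1b^2/8\).  Finally, take
\(c_0\le\min\{c_1/2,\,p_1b^2/8\}\).
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(b)]
Put \(r'=2r/c_0\).  If the constant \(c\) in the statement is small, then
\(r'\le1\), \(2r\le\min\{a,1/2\}\), and \(T\Phi(r')^2\le4c/c_0^2\le c_0\).

If \(\sum_{j\le T}\gamma_j^2\ge r'^2\), Lemma~\ref{lem:spreading} gives
\(\Prb(\abs{x_{T+1}}\ge2r)\ge c_0\).  Otherwise,
\[
 \sum_{j\le T}\gamma_j\le\sqrt T\,r'\le2\sqrt T\,\Phi(r')\le4\sqrt c/c_0.
\]
Since \(\eta_j\abs{u_j}\le2U\gamma_j(1+\sqrt{v_j})\), a small \(c\) then gives
\(\E\abs{x_{T+1}-1}\le1/4\).  Hence \(\abs{x_{T+1}}\ge1/2\ge2r\) with
probability at least \(1/2\).  In both cases, \(\abs{x_{T+1}}\ge2r\) implies
\(f_a(x_{T+1})\ge2r^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationarity}(b)]
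Let \(r=r_T\), so that \(\Phi(r)^{-2}=r^2T\).  By Lemma~\ref{lem:profile}, both
\(r\) and \(\Phi(r)\) tend to zero.  For large \(T\), the integer
\(n=\lfloor c_0r^2T\rfloor\) thus satisfies \(c_0r^2T/2\le n\le T/4\).

Suppose first that \(\max_j\gamma_j\ge\Lambda\sqrt{2/(c_0T)}\).  Use \(f_{a_0}\)
and \(x_1=1\).  By regularity, \(\sum_{j=t-n}^{t-1}\gamma_j^2\ge r^2\) for all
\(t\in[T/2,3T/4]\).  At each of these times, Lemma~\ref{lem:spreading} gives
\(\E\abs{h_t}\ge c_0\min\{a_0,c_0r\}\), which proves the claim.

Otherwise, every \(\gamma_j\) is at most \(C_\Lambda T^{-1/2}\), and we use a
corridor argument.  Take \(a\le r\) and \(x_1=1/a\), so that \(f_a(x_1)\le1\).
Apply Lemma~\ref{lem:reference} with \(s=1\) and \(\mu=r\).  The mean
\(\E\chi_j(r)=r+\Phi_j(r)\) is at most two, and it is at most \(4\Phi(r)\) once
\(\beta_2^{j/2}\le r\).  Therefore
\[
 \E\max_{t\le T}\abs{x_t-x_1}
 \le C_\Lambda\left(1+\sqrt T\,\Phi(r)+\frac{\log(1/r)}{\sqrt T}\right)
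 \le\frac{C'_\Lambda}r,
\]
with \(C'_\Lambda\ge1\) independent of \(a\).  Choose \(a=r/(4C'_\Lambda)\).
With probability at least \(1/2\), all of the first \(T\) iterates are at least
\(1/(2a)\ge a\), where the gradient equals \(a\).  The average stationarity is
then at least \(a/2\).
\end{proof}

\subsection{Descent bound}

For the upper bounds, we freeze the iterate for long enough that Adam forgets
its earlier state.  Fix an admissible problem and use zero offsets.  For
\(0<\eta\le1/2\), put
\[
 K=\left\lceil\frac{8\log\eta}{\log\beta_2}\right\rceil,
 \qquad\text{so that}\qquad K\ge2,\quad\beta_2^{K/2}\le\eta^4.
\]

\begin{lemma}[Descent bound]
\label{lem:descent}
Let \(s=t-K+1\ge1\).  Suppose that \(\eta_j=\eta\) for \(s\le j\le t\) and that
\(\sum_{j\le t}\eta_j\le\eta^{-2}\).  Then, for every \(A\in\F_{s-1}\),
\begin{equation}
 \E[\one_A(F(x_{t+1})-F(x_t))]
 \le-c\eta\,\E[\one_A\Psi(\norm{h_t})]+C\eta^2.
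 \label{eq:descent}
\end{equation}
\end{lemma}

\begin{proof}
Let \(z^i\) be the actual history of coordinate \(i\) at time \(t\), padded with
zeros.  Define a frozen history and a pure-noise history by
\[
 \widehat z^{\,i}_k=
 \begin{cases}G_i(x_s,\omega_{t-k}),&k<K,\\ h_{s,i},&k\ge K,\end{cases}
 \qquad
 \widetilde z^{\,i}_k=
 \begin{cases}\xi_{t-k,i},&k<K,\\ 0,&k\ge K.\end{cases}
\]
Let \(\widehat u,\widetilde u\in\R^d\) be their directions.  Put
\[
 \mu=\norm{h_s},\qquad
 D=L\sqrt d\,UK\eta+\eta^4\Bigl(\mu+\sum_i\sqrt{v_{s-1,i}}\Bigr).
\]
Both are \(\F_{s-1}\)-measurable, and \(D\ge\beta_2^{K/2}\).  Each step in the
window has length at most \(\sqrt d\,U\eta\).  By \eqref{eq:oracle},
\[
 \norm{h_t-h_s}\le D,\qquad
 N(z^i-\widehat z^{\,i})\le D,\qquad
 N(z^i-\widetilde z^{\,i})\le D+L\mu.
\]
We use the decomposition
\begin{equation}
 \ip{h_t}{u_t}=\ip{h_s}{\widehat u}+\ip{h_s}{u_t-\widehat u}
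 +\ip{h_t-h_s}{u_t-\widetilde u}+\ip{h_t-h_s}{\widetilde u}.
 \label{eq:four}
\end{equation}

\emph{The first three terms.}
Write \(\E'\) for expectation given \(\F_{s-1}\).  Let \(\widehat S^i\) be the
norm of \(\widehat z^{\,i}\) after subtracting \(h_{s,i}\) from every entry.  It
differs by at most \((L+1)\mu\) from \(N(\widetilde z^{\,i})\), whose conditional
law is that of \(S_K\).  Hence
\(\E'[\mu/(\mu+\widehat S^i)]\asymp\Phi_K(\mu)\).  Apply
Theorem~\ref{thm:drift} to the noise law at \(x_s\), in each coordinate with
\(h_{s,i}\ne0\), reflecting if \(h_{s,i}<0\).  With sums over those coordinates,
\eqref{eq:drift} and \eqref{eq:lipschitz} give
\begin{align*}
 \E'\ip{h_s}{\widehat u}
 &\ge c\sum_i\E'\frac{h_{s,i}^2}{\abs{h_{s,i}}+\widehat S^i}
 \ge c\mu\Phi_K(\mu),\\
 \E'\abs{\ip{h_s}{u_t-\widehat u}}
 &\le CD\sum_i\E'\frac{\abs{h_{s,i}}}{N(\widehat z^{\,i})}
 \le CD\sum_i\E'\frac{\abs{h_{s,i}}}{\abs{h_{s,i}}+\widehat S^i}
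 \le CD\Phi_K(\mu),\\
 \E'\abs{\ip{h_t-h_s}{u_t-\widetilde u}}
 &\le CD\Phi_K(D+L\mu).
\end{align*}
By Lemma~\ref{lem:profile}(i)--(ii), the sum of the three terms has conditional
mean at least
\[
 c\Psi(\mu)-CD\Phi(\mu+D)\ge c'\Psi(\mu+D)-C'\Psi(D).
\]
Indeed, if \(\mu\) exceeds a large multiple of \(D\), then
\(\Psi(\mu)\ge\Psi(\mu+D)/4\) absorbs the negative term.  Otherwise every term
is \(O(\Psi(D))\).  Note also that \(\Psi(\mu+D)\ge\Psi(\norm{h_t})\).

The bound on the sum of the steps gives \(\norm{h_j}\le C\eta^{-2}\) for
\(j\le t\), and hence \(\E\sqrt{v_{s-1,i}}\le C\eta^{-2}\).  By
Lemma~\ref{lem:profile}(i) and (iii), and since \(K\le C\log(1/\eta)\),
\[
 \E\Psi(D)\le C(K\eta)^{1+\kappa}+C\eta^2\le C\eta.
\]

\emph{The fourth term.}
Write \(\widetilde u=\sum_{k<K}\widetilde u^{(k)}\), where
\(\widetilde u^{(k)}_i=(1-\beta_1)\beta_1^k\xi_{t-k,i}/N(\widetilde z^{\,i})\).
By \eqref{eq:age}, \(\norm{\widetilde u^{(k)}}\le C\theta^k\).  Symmetry gives
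\(\E[\widetilde u^{(k)}\mid\F_{t-k-1}]=0\), while \(\one_A(h_{t-k}-h_s)\) is
\(\F_{t-k-1}\)-measurable.  Thus
\[
 \E[\one_A\ip{h_t-h_s}{\widetilde u}]
 =\sum_{k<K}\E[\one_A\ip{h_t-h_{t-k}}{\widetilde u^{(k)}}]
 \ge-C\eta\sum_kk\theta^k\ge-C\eta.
\]
Insert these bounds into \eqref{eq:four} and use the smoothness inequality
\(F(x_{t+1})\le F(x_t)-\eta\ip{h_t}{u_t}+C\eta^2\).
\end{proof}

We also need a summed form.  Let \(s<t\) be arbitrary, with \(\eta_j=\eta\) for
\(s\le j<t\) and \(\sum_{j<t}\eta_j\le\eta^{-2}\).  If \(F(x_s)\le R^2\) on
\(A\in\F_{s-1}\), then
\begin{equation}
 \E[\one_AF(x_t)]+c\eta\sum_{j=s}^{t-1}\E[\one_A\Psi(\norm{h_j})]
 \le C\left(R^2+K^2\eta^2+(t-s)\eta^2\right).
 \label{eq:summed}
\end{equation}
On \(A\), during the first \(K\) steps, smoothness bounds both \(\sqrt{F(x_j)}\)
and \(\Psi(\norm{h_j})\le\norm{h_j}\) by \(C(R+K\eta)\).  For the remaining
steps, sum \eqref{eq:descent}.

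\subsection{Proof of the upper bounds}
\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:stationarity}(a)]
Apply \eqref{eq:summed} to the whole run, with \(R=1\) and \(\eta=T^{-1/2}\).
By convexity of \(\Psi\), with \(C\ge1\),
\[
 \Psi\Bigl(\frac1T\sum_{t=1}^T\E\norm{h_t}\Bigr)
 \le\frac C{\sqrt T}=C\Psi(r_T)\le\Psi(Cr_T).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(a)]
Use \(J=\lceil\log_2(1/r)\rceil\) stages, without resetting the moments.  Stage
\(j\in\{0,\ldots,J-1\}\) takes \(n_j\) steps of size \(\eta^{(j)}\), where
\[
 R_j=2^{-j},\qquad
 p_j=\frac{c_2\delta}{(J-j)^2},\qquad
 \eta^{(j)}=p_j^3\Psi(R_j),\qquad
 n_j=\left\lceil p_j^{-5}\Phi(R_j)^{-2}\right\rceil,
\]
and \(c_2\le1/3\) is a small constant.  For \(i\le j\), we have
\(n_i\eta^{(i)}\le4p_i^{-2}\) and \(p_i\ge p_j/(j+1)^2\).  The steps through
stage \(j\) therefore sum to at most
\(4(j+1)^5p_j^{-2}\le4^jp_j^{-6}\le(\eta^{(j)})^{-2}\).  So \eqref{eq:summed}
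applies within each stage.

Fix a stage and drop its index.  Then
\[
 n\eta^2\le2pR^2,\qquad
 n\eta\ge\frac{R^2}{p^2\Psi(R)},\qquad
 K\eta\le Cp^3R^{1+\kappa}\log\frac2{pR}\le CpR.
\]
Let \(A\) be the event that the stage starts with \(F\le R^2\).  By
\eqref{eq:summed}, some deterministic time \(t\) in the stage has
\(\E[\one_A\Psi(\norm{h_t})]\le Cp^2\Psi(R)\).  If \(F(x_t)>pR^2\), then
\eqref{eq:pl} gives
\[
 \Psi(\norm{h_t})\ge\Psi(\sqrt{\lambda p}\,R)\ge\lambda p\,\Psi(R).
\]
Thus \(A'=A\cap\{F(x_t)\le pR^2\}\) satisfies \(\Prb(A\setminus A')\le Cp\).
Apply \eqref{eq:summed} again, from time \(t\) and on the event \(A'\).  At the
end of the stage, \(\E[\one_{A'}F]\le CpR^2\).  By Markov's inequality, the
probability that the stage starts with \(F\le R^2\) and ends with \(F>R^2/4\) is
at most \(Cp\).

For small \(c_2\), these probabilities sum to at most \(\delta\).  Outside these
events, the final gap is at most \(4^{-J}\le r^2\).  Finally,
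Lemma~\ref{lem:profile} gives
\(\Phi(r)\le2\Phi(2^{-J})\le C2^{-\kappa(J-j)}\Phi(R_j)\).  Hence
\[
 T=\sum_{j<J}n_j
 \le C\delta^{-5}\Phi(r)^{-2}\sum_{i\ge1}i^{10}2^{-2\kappa i}
 \le C\delta^{-5}\Phi(r)^{-2}.
 \qedhere
\]
\end{proof}

\section{Memoryless and finite-window comparison}

Since \(\Phi(r)\le Cr^\kappa\), Adam needs polynomially many steps in \(1/r\)
for every noise law in our class.  To locate the cause, take \(\beta_1=0\) and
discard the squared gradients of age \(W\) or more:
\begin{equation}
 x_{t+1}=x_t-\eta_tu_t,\qquad
 u_t=g_t\Bigl(\rho\sum_{k<\min\{W,t\}}\beta_2^kg_{t-k}^2\Bigr)^{-1/2}.
 \label{eq:window}
\end{equation}
For \(W=1\) this is signSGD with a rescaled step.  For \(W=\infty\) it is
RMSProp, that is, Adam with \(\beta_1=0\).

\begin{proposition}[Finite-window comparison]
\label{prop:window}
Fix \(W<\infty\), and run \eqref{eq:window} on an admissible problem with an
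additive oracle and \(q<1\).  The step \(\eta=T^{-1/2}\) gives
\(\frac1T\sum_{t=1}^T\E\norm{h_t}\le CT^{-1/2}\).  Under \eqref{eq:pl}, for
\(r,\delta\in(0,1)\), a schedule of length \(T\le C\delta^{-5}\log^{11}(2/r)\)
gives \(\Prb(F(x_{T+1})\le r^2)\ge1-\delta\).  Here \(C\) also depends on \(q\)
and \(W\).
\end{proposition}

\begin{proof}
Each coordinate of \(u_t\) is bounded by \(\rho^{-1/2}\).  Let \(s=t-W+1\ge1\),
and suppose the step equals \(\eta\) on \([s,t]\).  The direction \(u_{t,i}\) is
odd and nondecreasing in \(g_{t,i}\).  Therefore \(h_{t,i}u_{t,i}\) has
nonnegative mean given \(\F_{t-1}\) and \(\abs{\xi_{t,i}}\).  The event
\(\xi_{s,i}=\cdots=\xi_{t,i}=0\) is determined by this conditioning, is
independent of \(\F_{s-1}\), and has probability \((1-q)^W\).  On it,
\[
 h_{t,i}u_{t,i}\ge\frac{h_{t,i}^2}{\abs{h_{t,i}}+C\eta}\ge\abs{h_{s,i}}-C'\eta.
\]
It follows that
\(\E[\ip{h_t}{u_t}\mid\F_{s-1}]\ge(1-q)^W\norm{h_s}-C\eta\).  Since
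\(\norm{h_t-h_s}\le C\eta\), inequalities \eqref{eq:descent} and
\eqref{eq:summed} hold with \(K=W\) and \(\Psi(\mu)=\mu\).  The first claim
follows from \eqref{eq:summed}.  For the second, use the stages of
Section~\ref{sec:upper} with \(\Phi\equiv1\).  The estimate \(K\eta\le CpR\) is
now immediate, the failure bound is unchanged, and the total length is
\(\sum_j\lceil p_j^{-5}\rceil\le C\delta^{-5}J^{11}\).
\end{proof}

For \(q<1\), Adam is therefore slower than every finite-window method by a
superpolynomial amount on the single function \(f_{a_0}\), with both methods
tuned.  This holds even when the discarded weight \(\beta_2^W\) is arbitrarily
small.

\section{Memory-dependent rates}

It remains to evaluate the profile.  In this section constants may depend on
\(\nu\).  Put
\[
 \alpha_*=\frac{2\log(1-q)}{\log\beta_2}\in(0,\infty],\qquad
 \alpha=\min\{1,\alpha_*\}.
\]

\begin{theorem}[Convergence exponents]
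\label{thm:exponents}
For every symmetric law satisfying \eqref{eq:noise}, as \(r\to0\) and
\(T\to\infty\),
\[
 T_{\beta_2}(r)=r^{-2\alpha+o(1)},\qquad r_T=T^{-1/(2+2\alpha)+o(1)}.
\]
If also \(\E[\log_+(1/\abs\xi);\,\xi\ne0]<\infty\), the exact orders are as
follows.
\[
\begin{array}{c|c|c|c}
 &\Phi(r)&T_{\beta_2}(r)&r_T\\ \hline
 \beta_2<(1-q)^2&r^\alpha&r^{-2\alpha}&T^{-1/(2+2\alpha)}\\
 \beta_2=(1-q)^2&r\log(1/r)&(r\log(1/r))^{-2}&T^{-1/4}(\log T)^{-1/2}\\
 \beta_2>(1-q)^2&r&r^{-2}&T^{-1/4}
\end{array}
\]
\end{theorem}

\begin{proof}
We estimate \(H(y)=\Prb(S\le y)\); compare \cite[Theorem~2]{aurzada2007small}.
If the latest \(n\) noise values vanish, then \(S=\beta_2^{n/2}S'\), and
\(\Prb(S'\le2)\ge3/4\).  This observation and iteration of
\eqref{eq:small-ball} give
\[
 H(2\beta_2^{n/2})\ge\frac34(1-q)^n,\qquad
 H(\beta_2^{n/2})\le\prod_{j<n}
 \left(1-q+\Prb(0<\abs\xi\le\beta_2^{j/2}/\sqrt\rho)\right).
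\]
For \(q<1\), we have \((1-q)^n=(\beta_2^{n/2})^{\alpha_*}\), so
\(H(y)\ge cy^{\alpha_*}\) on \((0,1]\).  For any \(q\), the factors in the
product tend to \(1-q\), so \(H(y)\le C_\gamma y^\gamma\) for every
\(0<\gamma<\alpha_*\).  Under the logarithmic moment condition, the excesses of
the factors over \(1-q\) are summable.  If \(q<1\), this gives
\(H(y)\le Cy^{\alpha_*}\).

The integral \(\int_0^\infty r\min\{1,y^\gamma\}(r+y)^{-2}\,dy\) has order
\(r^\gamma\), \(r\log(1/r)\), or \(r\), according as \(\gamma<1\), \(\gamma=1\),
or \(\gamma>1\).  By \eqref{eq:small-ball} and \(\Phi(r)\ge r/2\), we obtain
\(\Phi(r)=r^{\alpha+o(1)}\) and the column for \(\Phi\).  The remaining claims
follow from \eqref{eq:complexity} and the definition of \(r_T\).
\end{proof}

The stationarity exponent moves continuously between the noiseless value
\(1/2\) and the stochastic value \(1/4\).  Our last theorem compares two memory
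lengths for an arbitrary noise law in the class.  Replacing \(\beta_2\) by
\(\beta_2^{1/k}\) multiplies the half-life of the second moment by \(k\).

\begin{theorem}[Price of memory]
\label{thm:price}
Let \(k\ge2\) be an integer and \(\bar\beta_2=\beta_2^{1/k}\).  Let \(\nu\) be
symmetric and satisfy \eqref{eq:noise}, and fix \(\lambda,\delta\) small enough
for \eqref{eq:complexity} to hold at both memories.  For all small \(r\),
\begin{equation}
 c\,T_{\beta_2}(r)\le T_{\bar\beta_2}(r)\le C\,T_{\beta_2}(r)^k,
 \label{eq:price}
\end{equation}
with constants that also depend on \(k\).  Each side is attained, up to
constants, by a law on \(\{0,\pm1\}\).
\end{theorem}

\begin{proof}
Let \(\bar S,\bar\Phi\) correspond to \(\bar\beta_2\).  Grouping the ages by
their residue modulo \(k\) gives
\[
 \bar S^2=\sum_{j=0}^{k-1}w_jS_{(j)}^2,\qquad
 w_j=\frac{(1-\bar\beta_2)\bar\beta_2^{\,j}}{1-\beta_2},\qquad
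 \sum_jw_j=1,
\]
where the \(S_{(j)}\) are independent copies of \(S\).  The map
\(v\mapsto r/(r+\sqrt v)\) is decreasing and convex, with values in \((0,1]\).
Hence
\[
 \prod_j\frac r{r+S_{(j)}}\le\min_j\frac r{r+S_{(j)}}
 \le\frac r{r+\bar S}\le\sum_jw_j\frac r{r+S_{(j)}}.
\]
Taking expectations gives \(\Phi(r)^k\le\bar\Phi(r)\le\Phi(r)\), and
\eqref{eq:complexity} gives \eqref{eq:price}.  Passing to \(\bar\beta_2\)
multiplies \(\alpha_*\) by \(k\).  By Theorem~\ref{thm:exponents}, the right side
is attained when \(q\) is so small that \(k\alpha_*<1\).  The left side is
attained when \(\alpha_*>1\).
\end{proof}

\appendix

\section{Bias correction}
\label{app:bias}

Bias-corrected Adam with parameters \((\bar\eta_t,\bar\eps_t)\) coincides with
our recursion under the schedule
\[
 \eta_t=\bar\eta_t\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t},\qquad
 \eps_t=\bar\eps_t\sqrt{1-\beta_2^t}.
\]
This map is a bijection on schedules, so \(T_{\beta_2}(r)\) is unchanged.  It
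alters each effective step by a factor bounded above and below in terms of
\(\beta_1,\beta_2\).  Theorem~\ref{thm:stationarity}(b) therefore also covers
bias-corrected Adam with any constant stepsize and offset.

\section{Noise without an atom}

The constants in Theorem~\ref{thm:complexity} are uniform over the noise law, so
the effect persists under small background noise.  Let \(\nu^0\) be the
symmetric law on \(\{0,\pm1\}\) with outlier probability \(q\) and exponent
\(\alpha<1\).  Denote its stationary denominator and profile by \(S^0\) and
\(\Phi^0\).  For \(0<\tau\le1/4\), let \(\nu\) be any symmetric law with
\(\abs\xi\in[1/2,1]\) with probability \(q\), and \(\abs\xi\in[\tau/2,\tau]\)
otherwise.  It may have a smooth density, and it satisfies \eqref{eq:noise} with
\(b=q/2\).

Coupling the outlier times gives
\(\frac12\max\{\tau,S^0\}\le S\le\tau+S^0\).  Consequently, uniformly in
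\(\tau\) and for all small \(r\),
\[
 \Phi(r)\asymp\frac r{r+\tau}\Phi^0(r+\tau)\asymp r(r+\tau)^{\alpha-1},
 \qquad
 T_{\beta_2}(r)\asymp\frac{(r+\tau)^{2-2\alpha}}{r^2}.
\]
The order \(r^{-2\alpha}\) holds down to the background level \(\tau\).  Below
that level, the complexity has order \(\tau^{2-2\alpha}r^{-2}\), so the memory
sets the effective noise variance \(\tau^{2-2\alpha}\).

\end{document}
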